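# Bias-Span Truncation and Adversarial Resets in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SCAL of Fruit et al. (2018) truncates value functions to span $c$, and loses its guarantee when $c$ is below the span of the optimal bias. We ask what such a truncation is optimal for. The answer is defence against an adversary who can reset the agent's state. In any finite Markov decision process (MDP) with $S$ states, the best average reward that can be secured over $T$ steps against $K$ resets is $\max_c(g_c-cK/T)$, where $g_c$ is the gain of the truncated operator, up to $O(\min\{\sqrt{S/K},K^{-1/3}\})$. This error is tight, and a stationary deterministic policy secures the maximum. We then give an algorithm that knows neither the MDP, nor $K$, nor a span bound. For any chosen $\theta\in(0,1)$ it earns, up to $o(T)$, a fraction $1-\theta$ of what an informed agent can secure against $(K+o(T))/\theta$ resets. No larger fraction can be guaranteed with high probability, even if either the MDP or $K$ is known.

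## 1 Introduction

The difficulty of average-reward reinforcement learning is usually measured by the diameter of the MDP (Jaksch et al., 2010) or by the span $sp\{h^*\}$ of its optimal bias. Bartlett and Tewari (2009) proposed to penalize or constrain the span of the optimistic solution. Fruit et al. (2018) made the constrained approach tractable with an operator $T_c$ that truncates each Bellman backup to span $c$. Their regret bound requires $c\ge sp\{h^*\}$, and they point out that a smaller $c$ can lead to a poor policy.

Later work reached the minimax rate $\widetilde O(\sqrt{sp\{h^*\}SAT})$ for MDPs with $A$ actions and long horizons (Boone and Zhang, 2024; Zamir et al., 2026). Zurek and Chen (2025) allow any $c$. They show that discounted truncation optimizes over policies with lowered rewards, and they derive oracle inequalities with a generative model. Throughout this work truncation serves a statistical purpose, so an agent that knew the MDP would have no use for it. *Is there a control problem in which an informed agent would choose to truncate, and if so, how should $c$ be chosen?*

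We study an adversary who watches the agent and can move it to any state, at most $K$ times. Mannor et al. (2012) solve budgeted robust problems of this kind by dynamic programming, with the remaining budget added to the state. Grover et al. (2026) compute how many disturbances break a given strategy. Corruption-robust learning (Lykouris et al., 2021; Wei et al., 2022) bounds the loss relative to the undisturbed optimum, and these bounds become vacuous when disturbances are frequent. Approachability in stochastic games (Blackwell, 1956; Shimkin and Shwartz, 1993; Milman, 2006) provides general asymptotic tools. To our knowledge, the link with $T_c$, the sharp error and the limits of learning in this game are new.

In this paper we show that truncation solves the reset game in every finite MDP, with an error that is independent of the horizon and of any mixing parameter (Thm. 4). We prove that both regimes of this error are tight (Thm. 5). An agent can be optimal without knowing $K$ exactly when $c\mapsto g_c$ is concave (Thm. 6). Finally, we determine the worst-case price of ignorance. Not knowing the MDP and not knowing $K$ force the same trade-off (Thm. 7), and a variant of SCAL that tunes $c$ online meets it while knowing neither (Thm. 8).

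## 2 Preliminaries

Let $M$ be a finite MDP with $S$ states and at most $A$ actions per state. Rewards lie in $[0,1]$ and have means $r(s,a)$, and the transition probabilities are $p(\cdot|s,a)$. We assume nothing about connectivity. Write $sp\{v\}=\max v-\min v$. Scalars are added to vectors componentwise, and inequalities between vectors are componentwise. Define

$$Lv(s)=\max_a\{r(s,a)+p(\cdot|s,a)^\top v\},\qquad \Gamma_cv=\min\{v,\ \min v+c\},\qquad T_c=\Gamma_cL .$$

All three operators are monotone and commute with the addition of constants.

**Learning problem.** At step $t=1,\dots,T$ the system arrives in a state $x_t$. An adversary, who knows $M$ and the past, either lets $s_t=x_t$ or *resets* the system to a state $s_t$ of its choice. We set $k_t=1$ for a reset and $k_t=0$ otherwise. The choice of the initial state counts as a reset, so $k_1=1$.

The agent observes $(s_t,k_t)$, plays $a_t$, and observes the reward $r_t$ and the state $x_{t+1}\sim p(\cdot|s_t,a_t)$. Both players may randomize and use the whole history. Let $R=\sum_tr_t$ and $K_T=\sum_tk_t$. An agent that knows $M$ and a budget $K$ can secure

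$$V_T(K)=\sup_{\text{agents}}\ \inf_{\text{adversaries with }K_T\le K}\mathbb E[R].$$

## 3 The Optimization Problem

**Definition 1.** A pair $(g,h)$ is *$c$-feasible* if $sp\{h\}\le c$ and $h+g\le Lh$. For $c,\kappa\ge0$, let

$$g_c=\max\{g:\ (g,h)\text{ is }c\text{-feasible for some }h\},\qquad \phi(\kappa)=\sup_{c\ge0}\,(g_c-c\kappa).$$

The maximum exists by compactness. The function $\phi$ is the span-penalized objective of Bartlett and Tewari, with the Bellman equation relaxed to an inequality. The next example shows that discounting cannot take the place of this penalty.

**Example 1.** Let $\epsilon<1/3$. A state offers two actions of reward $0$. The first leads to an absorbing state of reward $\epsilon$. The second leads to an absorbing state of reward $1$ with probability $2\epsilon$, and otherwise stays put. Only the second is optimal for the gain or for any discount factor in $(0,1)$. Yet an adversary with $3\epsilon T$ resets holds it to $o(T)$ by undoing every success. The first action shows that $g_\epsilon\ge\epsilon$, so $\phi(3\epsilon)\ge\epsilon(1-3\epsilon)$.

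**Lemma 1.**

1. *$g_c$ lies in $[0,1]$, is nondecreasing and $1$-Lipschitz in $c$, and does not decrease when $L$ increases.*
2. *$g_c\le g_b\,(1+c/b)$ for all $c\ge0$ and $b>0$.*
3. *If $T_ch\le h+g$ for some $h$, then $g_c\le g$.*

*Proof.* (1) The pair $(0,0)$ is feasible, and evaluating $h+g\le Lh$ at a maximizer of $h$ gives $g\le1$. Both monotonicity claims are immediate. If $(g,h)$ is $c$-feasible and $b\le c$, then $h-(c-b)\le\Gamma_bh\le h$. Hence $(g-(c-b),\Gamma_bh)$ is $b$-feasible.

(2) For $c\le b$, use monotonicity. For $c>b$, put $\lambda=b/c$. Rewards are nonnegative, so $L(\lambda h)\ge\lambda Lh$. Scaling a $c$-feasible pair by $\lambda$ therefore gives $g_b\ge\lambda g_c$.

(3) Let $(g_c,h')$ be $c$-feasible. Then $T_ch'\ge\Gamma_c(h'+g_c)=h'+g_c$. Shift $h'$ so that $h'\le h$, with equality at some state. At that state, $h'+g_c\le T_ch'\le T_ch\le h+g$. ∎

It follows that $\phi$ takes values in $[0,1]$. As a supremum of nonincreasing affine functions, it is convex, nonincreasing and continuous on $[0,\infty)$.

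## 4 Planning with the Truncated Operator

### 4.1 A monotone path of solutions

Both players will need to change $c$ during play. The solution of the truncated optimality equation can change abruptly with $c$, and each change is costly. We therefore index solutions by their $\ell_1$ norm.

**Lemma 2.** *Fix $\beta\in[0,1)$. There is a family $(g^z,h^z)_{z\ge0}$ with the following properties, where $c(z)=\|h^z\|_\infty$.*

1. *$h^z=\min\{0,\ L(\beta h^z)-g^z\}$ and $\min L(\beta h^z)=g^z-c(z)$.*
2. *$h^0=0$, $h^z$ is nonincreasing in $z$, and $\|h^z-h^{z'}\|_1=|z-z'|$. In particular, $c(z)$ is nondecreasing and $1$-Lipschitz, and $z/S\le c(z)\le z$.*
3. *$g_{c(z)}\le g^z\le g_{c(z)}+(1-\beta)c(z)$.*

*Proof.* For each $g$, the map $h\mapsto\min\{0,L(\beta h)-g\}$ is a monotone $\beta$-contraction. Its fixed point is continuous and nonincreasing in $g$. It equals $0$ at $g^0:=\min L0$, and it is at most $1-g$. Hence for each $z>0$ some $g^z>g^0$ gives a fixed point $h^z$ with $\|h^z\|_1=z$. These vectors are totally ordered and nonpositive, which proves (2). For $z>0$, taking minima in the fixed-point equation completes (1).

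Write $(g,h,c)$ for $(g^z,h^z,c(z))$. By (1), $\Gamma_cL(\beta h)=h+g$. Moreover,

$$Lh\le L(\beta h)\le Lh+(1-\beta)c .$$

The first inequality gives $T_ch\le h+g$, so $g_c\le g$ by Lem. 1. The second shows that $(g-(1-\beta)c,h)$ is $c$-feasible. ∎

Lem. 1 and 2 hold unchanged for compact action sets. Fixing $c$ and letting $\beta\to1$ along a subsequence, we obtain $h_c\in[-c,0]^S$ such that

$$h_c=\min\{0,\ Lh_c-g_c\},\qquad\min Lh_c=g_c-c .\tag{1}$$

Thus $T_ch_c=h_c+g_c$ in every MDP. In particular, $g_c$ equals the gain $g^+$ of Fruit et al. whenever their contraction assumption holds. Let $\pi_c$ be a stationary deterministic policy that is greedy for $h_c$.

### 4.2 Optimality guarantees

The level $c$ acts as the price of one reset.

**Lemma 3.** *The policy $\pi_c$ ensures $\mathbb E[R+cK_T]\ge Tg_c$ against every adversary. Some adversary ensures $\mathbb E[R+cK_T]\le Tg_c+c$ against every agent.*

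*Proof.* Write $h=h_c$ and

$$D=\sum_t\big(h(x_{t+1})-h(s_t)\big)=h(x_{T+1})-h(s_1)+\sum_{t\ge2}\big(h(x_t)-h(s_t)\big).$$

Under $\pi_c$ we have $\mathbb E[R+D]\ge Tg_c$, and $D\le cK_T$.

For the second claim, reset at $t=1$ and whenever $h(x_t)=0$, always to a minimizer of $Lh$. By (1), $h=-c$ at such a state, and $Lh(s_t)=h(s_t)+g_c$ at every step. Hence $\mathbb E[R+D]\le Tg_c$ and $D\ge c(K_T-1)$. ∎

A budget is harder to analyze than a price. The function $g_c$ need not be concave, and the agent can count the remaining resets and change its policy accordingly. The next theorem bounds what it gains by doing so (proof in App. A).

**Theorem 4.** *For every finite MDP and all integers $1\le K\le T$,*

$$0\ \le\ \frac{V_T(K)}T-\phi\Big(\frac KT\Big)\ \le\ 7\min\Big\{\sqrt{S/K},\ K^{-1/3}\Big\}.$$

*The reward $T\phi(K/T)$ is secured by $\pi_c$ for any $c$ that maximizes $Tg_c-cK$.*

The policy $\pi_c$ needs no clock and does not have to detect resets. The error bound cannot be improved in either regime (proof in App. B).

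**Theorem 5.** *Let $S\ge5$, $K\ge64$ and $T=2K$. There is a deterministic MDP with at most $S$ states and two actions in which*

$$\frac{V_T(K)}T-\phi\Big(\frac KT\Big)\ \ge\ \frac1{128}\min\Big\{\sqrt{S/K},\ K^{-1/3}\Big\},$$

*while no stationary deterministic policy secures more than $T\phi(K/T)+1$.*

### 4.3 Unknown number of resets

When no budget is announced, we measure the agent against the number of resets that actually occur.

**Definition 2.** An agent, which may depend on $T$, *attains* $f:[0,1]\to[0,1]$ in $M$ if for every $\varepsilon>0$,

$$\sup_{\text{adversaries}}\mathbb P\big(R/T<f(K_T/T)-\varepsilon\big)\longrightarrow0\qquad(T\to\infty).$$

Given Lem. 3, Blackwell's half-space criterion takes the following form (proof in App. C).

**Theorem 6.** *Let $M$ be known, and let $f$ be continuous, convex and nonincreasing. Some agent attains $f$ if and only if*

$$f_*(c):=\min_{\kappa\in[0,1]}\{f(\kappa)+c\kappa\}\le g_c\qquad\text{for all }c\ge0 .$$

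*In particular, $\phi$ can be attained if and only if $c\mapsto g_c$ is concave.*

## 5 Learning with B-SCAL

Since $\phi$ is out of reach in general, we consider the targets $\alpha\,\phi(\kappa/\theta)$ with $\alpha,\theta\in(0,1]$. Such a target is a fraction $\alpha$ of the informed value against $1/\theta$ times as many resets. We first show what is impossible (proof in App. D).

**Theorem 7.** *Suppose that $\alpha+\theta>1$.*

1. *(Known MDP.) There is a communicating two-state MDP in which no agent attains $\alpha\,\phi(\cdot/\theta)$.*
2. *(Known budget.) There are $\kappa,\varepsilon_0>0$ and two weakly communicating three-state MDPs with the following property. For all large $T$ and every agent, in one of the two MDPs an adversary with budget $\lceil\kappa T\rceil$ forces $R/T\le\alpha\,\phi(\kappa/\theta)-\varepsilon_0$ with probability at least $1/3$.*

Taking $\alpha=\theta=1$ rules out high-probability sublinear regret with respect to $V_T(K)$, even when $K$ is known.

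The algorithm B-SCAL (balanced SCAL) reaches the boundary $\alpha=1-\theta$. It raises the truncation level when it collects more than a fraction $1-\theta$ of its optimistic gain, and lowers the level otherwise.

The optimistic model is built as in Jaksch et al. (2010). Let $\iota=\ln(5SAT/\delta)$. Let $N(s,a)$ be the number of visits to $(s,a)$ before the current episode, or $1$ if there were none. An episode ends when some pair has been visited $N(s,a)$ times within it. At the start of an episode, form estimates $\hat r,\hat p$ from the observed pairs $(r_t,x_{t+1})$, choosing them arbitrarily for unvisited pairs. Set $\tilde r=\min\{1,\hat r+\sqrt{\iota/N}\}$ and

$$\widetilde Lv(s)=\max_a\ \max\Big\{\tilde r(s,a)+q^\top v:\ q\text{ a distribution},\ \|q-\hat p(\cdot|s,a)\|_1\le2\sqrt{S\iota/N(s,a)}\Big\}.$$

> **B-SCAL.** Input: $\theta,\delta\in(0,1)$ and $T$. Set $\beta=1-1/T$, $\eta=S\sqrt{A/T}$ and $w_1=0$.
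>
> For $t=1,\dots,T$:
>
> 1. On the path of Lem. 2 for the current $\widetilde L$, find the point $z>0$ with $z+\ln c(z)=w_t$. Put $(\gamma_t,h_t,c_t)=(g^z,h^z,c(z))$.
> 2. Play an action $a_t$ that achieves $\widetilde L(\beta h_t)(s_t)$.
> 3. Set $w_{t+1}=w_t+\eta y_t$, where $y_t=\tilde r(s_t,a_t)-(1-\theta)\gamma_t$.

The point in step 1 is unique, because $z+\ln c(z)$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. It can be approximated by bisection on $g$, with truncated discounted value iteration as the inner loop. We analyze the exact solution (proof in App. E).

**Theorem 8.** *There is an absolute constant $C_0$ such that the following holds with $B=C_0S\sqrt{AT}\,\iota^2$. In every finite MDP and against every adversary, with probability at least $1-\delta$, B-SCAL satisfies*

$$R\ \ge\ (1-\theta)\Big(Tg_c-\frac{c\,(K_T+B)}\theta\Big)-B\qquad\text{simultaneously for all }c\ge0 .$$

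Optimizing over $c$ gives $R\ge(1-\theta)T\phi\big(\frac{K_T+B}{\theta T}\big)-B$. Since $\phi$ is uniformly continuous, B-SCAL with $\delta=1/T$ attains $(1-\theta)\phi(\cdot/\theta)$. Together with Thm. 7, this shows that

$$\alpha\,\phi(\cdot/\theta)\text{ can be attained in every finite MDP}\iff\alpha+\theta\le1 .$$

By Thm. 4, the guarantee also reads $R\ge(1-\theta)V_T(\lceil(K_T+B)/\theta\rceil)-o(T)$. For instance, the learner earns half of what an informed agent can secure against about twice as many resets.

## 6 Conclusion

A truncation level below the optimal bias span has an exact meaning as the price of an adversarial reset. The curve $c\mapsto g_c$ determines the value of the reset game up to a sharp error, and it determines which convex guarantees are possible without knowing the budget. Online tuning of $c$ attains the best trade-off that holds across all MDPs.

Three questions remain open. We have not optimized the term $B$, and in the absence of resets Thm. 8 is weaker than the known minimax regret bounds. Our frontier concerns guarantees that hold with high probability, and randomization may help if only the expected reward matters. Finally, the learner sees each transition before the adversary overrides it, and we do not treat hidden overrides in an unknown MDP.

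## Index of the Appendix

- App. A builds a near-optimal adversary for a given budget.
- App. B builds an MDP in which counting resets pays.
- App. C characterizes the guarantees available without a budget.
- App. D proves the impossibility results.
- App. E analyzes B-SCAL.

## A Value of the reset game (proof of Thm. 4)

By Lem. 1, $Tg_c-cK$ has a maximizer in $[0,T/K]$, and Lem. 3 gives the lower bound. For the upper bound, the adversary adjusts its price online, as in Lagrangian methods for budgeted problems (e.g., Immorlica et al., 2019). The additional difficulty is the cost of changing the value function.

### A.1 Reduction to a choice of prices

Let $\kappa=K/T$ and fix $\beta<1$. Before step $t$, the adversary selects a point $(g_t,h_t,c_t)$ of the path in Lem. 2 with $\lambda_t:=\kappa c_t\le1$, starting from $z=0$. It resets exactly when $h_t(x_t)=0$, and then moves to a minimizer of $L(\beta h_t)$. Let $\sigma$ be the step of the $K$-th reset, or $T$ if there is none. After step $\sigma$ the adversary does nothing. All sums below run over $t\le\sigma$.

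By Lem. 2, $h_t(s_t)=h_t(x_t)-c_tk_t$ and $Lh_t(s_t)\le L(\beta h_t)(s_t)=h_t(s_t)+g_t$. Also $g_t\le\phi(\kappa)+\kappa c_t+(1-\beta)/\kappa$. Put $y_t=k_t/K-1/T$, so that $c_t(k_t-\kappa)=T\lambda_ty_t$. Whatever the agent plays,

$$\mathbb E\big[r_t+h_t(x_{t+1})\mid\text{past}\big]\le h_t(x_t)+\phi(\kappa)-T\lambda_ty_t+(1-\beta)/\kappa .$$

The reward after step $\sigma$ is at most $T-\sigma\le T(\sum y_t)_+$. Summing, telescoping, and using $\|h_t\|_\infty\le1/\kappa$, we get

$$\frac{\mathbb E[R]}T\le\phi(\kappa)+\mathbb E\Big[\Big(\sum y_t\Big)_+-\sum\lambda_ty_t\Big]+\frac{1+\mathbb E\sum_{t<\sigma}\kappa\|h_{t+1}-h_t\|_\infty}K+\frac{1-\beta}\kappa .\tag{2}$$

The last term vanishes as $\beta\to1$, and the bounds below do not depend on $\beta$. Note that $|y_t|\le1/K$ and $\sum|y_t|\le2$.

Let $w_t=\eta\sum_{\tau<t}y_\tau$ for some $\eta>0$. Let $\ell:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[W,\infty)$. Its primitive $\Lambda(w)=\int_0^w\ell$ satisfies

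$$\Lambda(w)\ge w_+-W,\qquad\Lambda(w_{t+1})-\Lambda(w_t)\le\eta\,\ell(w_t)y_t+\eta^2y_t^2/2 .$$

Therefore

$$\Big(\sum y_t\Big)_+-\sum\ell(w_t)y_t\le\frac W\eta+\frac\eta K .\tag{3}$$

### A.2 Following the path

Let $W\le S$ be the least number with $\kappa c(W/\kappa)=1$. At step $t$, clip $w_t$ to $[0,W]$ and use the point whose index $z$ is the result divided by $\kappa$. By Lem. 2, $\lambda_t=\ell(w_t)$ for a function $\ell$ as above, and $\kappa\|h_{t+1}-h_t\|_\infty\le\eta|y_t|$. The error in (2) is at most $S/\eta+(3\eta+1)/K$. With $\eta=\sqrt{SK}$, this is at most $5\sqrt{S/K}$.

### A.3 Jumping along the path

Now let $\ell$ be clipping to $[0,1]$, so that $W=1$. Keep the current point while its price $\lambda$ is within $1/\eta$ of $\ell(w_t)$. Otherwise jump to a point with $\lambda=\ell(w_t)$.

Replacing $\ell(w_t)$ by $\lambda_t$ in (3) costs at most $2/\eta$. The total variation of $\ell(w_t)$ is at most $2\eta$, so there are at most $2\eta^2$ jumps. Each jump has $\kappa\|h_{t+1}-h_t\|_\infty\le1$. The error in (2) is thus at most $3/\eta+(\eta+1+2\eta^2)/K$. With $\eta=K^{1/3}$, this is at most $7K^{-1/3}$. ∎

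## B The benefit of counting resets (proof of Thm. 5)

The agent below compares what the adversary offers with a threshold that tracks a running total. Chen et al. (2020) use a related device for online optimization with few switches.

### B.1 The MDP

Let $m$ be the largest multiple of $4$ that is at most $\min\{S-1,K^{1/3}\}$. Then $m\ge\frac14\min\{S,K^{1/3}\}$. The states are $0,\dots,m$. We describe a reward $r$ by its *score* $2r-1$.

- In every state $i$, the action *stay* scores $i/m$ and keeps the state.
- In a state $i<m$, the action *leave* scores $-(i+1)/m$ and leads to $m$.

We claim that $\phi(1/2)=1/2$. Clearly $g_0=1/2$. Let $(g,h)$ be $c$-feasible with $g>1/2$, and choose $i$ with $i/m<2g-1\le(i+1)/m$. Staying at $i$ earns less than $g$, so feasibility at $i$ must use *leave*, whose reward is at most $1-g$. Hence $c\ge h(m)-h(i)\ge2g-1$, that is, $g-c/2\le1/2$.

Consider a stationary deterministic policy, and let $i$ be the least state in which it stays. If $i=0$, starting there gives score $0$. Otherwise the adversary resets to $i-1$ in each of the first $K-1$ steps, and then to $i$. The total score is $2i/m\le2$. In both cases $R\le T/2+1$.

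### B.2 A better agent

Put $n=\lceil\sqrt{K/m}\,\rceil\ge m$ and $w=mn/4$. For an integer $d$, let $j(d)$ be $m/2+1+\lfloor d/n\rfloor$ clipped to $[m/4,3m/4]$. Define $F(0)=0$ and $F(d+1)-F(d)=j(d)/m$. The increments of $F$ lie in $[1/4,3/4]$, and $j(d-n)=j(d)-1$ whenever $|d|<w$.

A *round* lasts from one reset until the next reset or the end of play. Let $d$ be twice the number of completed rounds minus their total length. A round of length $\ell$ changes $d$ to $d+2-\ell$.

As long as $|d|<w$, the agent plays as follows. If the round starts in a state $i<j(d)$, it leaves at once and then stays in $m$. Otherwise it stays throughout the round.

Write $j=j(d)$. Let $G$ be the score of the round plus the change in $F$, which is

$$F(d+2-\ell)-F(d)=\frac jm-\sum_{u=0}^{\ell-2}\frac{j(d-u)}m .$$

If the agent leaves, the score is at least $-j/m+\ell-1$, so $G\ge(\ell-1)/4$. If it stays, the score is at least $\ell j/m$, so

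$$G\ge\frac{2j}m+\sum_{u=0}^{\ell-2}\frac{j-j(d-u)}m\ge\frac12+\frac{(\ell-1-n)_+}m .$$

Since $n\ge m\ge4$, in both cases $G\ge(\ell-1)/(2n)\ge0$. There are three possible outcomes.

- *Every round starts with $|d|<w$.* At the end, $d=2K_T-2K\le0$, so $F(d)\le0$. The total score is at least $\sum G\ge(T-K_T)/(2n)\ge K/(2n)$.
- *The first exception has $d\le-w$.* The score so far is at least $-F(d)\ge w/4$. From then on the agent always stays, and its score never decreases.
- *The first exception has $d\ge w$.* The score so far is at least $-F(d)\ge-3d/4$. From then on the agent leaves whenever it can, so a round of length $\ell$ scores at least $\ell-2$. The remaining time minus twice the remaining budget equals $d$. The total score is therefore at least $d/4\ge w/4$.

The score is always at least $\min\{K/(2n),mn/16\}\ge\sqrt{mK}/16$. Hence $R/T\ge\frac12+\frac1{64}\sqrt{m/K}$, which proves the theorem. ∎

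## C Guarantees without a budget (proof of Thm. 6)

*Necessity.* An agent that attains $f$ has $\mathbb E[R+cK_T]/T\ge f_*(c)-o(1)$ against every adversary. The adversary of Lem. 3 then gives $f_*(c)\le g_c$.

*Sufficiency.* The function $f_*$ is concave, with supergradients in $[0,1]$. By convex duality, $f(\kappa)=\sup_{c\ge0}\{f_*(c)-c\kappa\}$. By Dini's theorem, restricting $c$ to $[0,\ln T]$ changes this supremum by $o(1)$, uniformly in $\kappa\in[0,1]$.

Cut time into $O(\sqrt T)$ blocks of lengths $n_i\le\lceil\sqrt T\rceil$, and let $\nu_i$ be the number of resets in block $i$. In block $i$ play $\pi_{c_i}$, where $c_i\in[0,\ln T]$ is chosen by projected online gradient ascent on the functions $c\mapsto n_if_*(c)-c\nu_i$. For any $J$ concave $G$-Lipschitz functions on an interval of length $C$, this method has regret $O(CG\sqrt J)$ (Zinkevich, 2003). Here the regret is $O(T^{3/4}\ln T)$.

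Apply the telescoping argument of Lem. 3 in each block, and Azuma's inequality over the whole horizon. With probability at least $1-1/T$,

$$R\ge\sum_i\big(n_ig_{c_i}-c_i(\nu_i+1)\big)-o(T)\ge\max_{c\le\ln T}\{Tf_*(c)-cK_T\}-o(T)=Tf(K_T/T)-o(T).$$

*The case $f=\phi$.* We always have $\phi_*(c)\ge g_c$. So the criterion forces $g_c=\phi_*(c)$, which is concave. Conversely, suppose that $g$ is concave. By Lem. 1 it has a supergradient $\kappa\in[0,1]$ at each $c$. Then $\phi(\kappa)=g_c-c\kappa$, so $\phi_*(c)\le g_c$. ∎

## D The price of ignorance (proof of Thm. 7)

### D.1 Known MDP

There are two states, *low* and *high*. In *low*, the agent either stays and earns $\epsilon$, or *invests*, earning $0$ and moving to *high*. In *high*, it either stays and earns $1$, or returns to *low* and earns $0$.

A feasible pair with $g>\epsilon$ must invest in *low*, which requires $c\ge g$. It follows that

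$$g_c=\max\{\epsilon,\min\{c,1\}\},\qquad\phi(\kappa)=\max\{\epsilon,1-\kappa\}.$$

Let $f=\alpha\phi(\cdot/\theta)$ and $\epsilon\le\alpha/\theta$. The minimum that defines $f_*(\epsilon)$ is reached at $\kappa=\theta(1-\epsilon)$, so $f_*(\epsilon)=\epsilon\,(\alpha+\theta(1-\epsilon))$. For small $\epsilon$ this exceeds $g_\epsilon=\epsilon$, and Thm. 6 applies.

### D.2 Known budget

Choose $\kappa$ and $q>0$ with $1-\alpha<\kappa-2q<\kappa<\theta$, and then choose $0<\epsilon<\alpha(1-\kappa/\theta)$. Add to the MDP above a third state, *hidden*, which cannot be reached from the other two. Its only action earns $\rho$, moves to *low* with probability $q$, and otherwise stays. Call this MDP $M_\rho$.

In $M_1$, the vector $h=(-1,0,-1)$ on (*low*, *high*, *hidden*) shows that $g_1=1$. The target there is at least $\alpha(1-\kappa/\theta)>\epsilon$. In $M_\epsilon$ we have $g_0=\epsilon$, so the target is at least $\alpha\epsilon$.

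Let $n=\lceil(\kappa-2q)T\rceil$. The adversary starts the agent in *low*, and resets it to *low* after each of its first $n-1$ investments. After the $n$-th, it resets the agent to *hidden* and puts it back after every exit, as long as the budget lasts. At least $2qT-2$ resets remain for these exits, whose number is dominated by a binomial variable with parameters $(T,q)$. So the budget suffices with probability $1-o(1)$.

Let $\mathcal E$ be the event that the agent invests at least $n$ times. It has the same probability in both MDPs, because *hidden* is not visited before $\mathcal E$ occurs.

- Outside $\mathcal E$, we have $R/T\le\epsilon$, which misses the target in $M_1$ by a constant.
- On $\mathcal E$, if the budget suffices, we have $R/T\le\epsilon(1-\kappa+2q)<\alpha\epsilon$ in $M_\epsilon$, which misses the target there by a constant.

One of these two failures has probability at least $1/2-o(1)$. ∎

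## E Analysis of B-SCAL (proof of Thm. 8)

We may assume $\eta\le1/4$, since otherwise $B\ge T$ for $C_0\ge4$. Write $B_0=S\sqrt{AT}\,\iota^2$. We will prove

$$R\ge(1-\theta)\sum_t\gamma_t-O(B_0),\qquad\quad\theta\sum_t\frac{\gamma_t}{c_t}\le K_T+O(B_0).\tag{4}$$

### E.1 Confidence sets

Resets do not bias the samples, because $x_{t+1}$ is recorded before the adversary moves. For $N$ samples, $\mathbb P(\|\hat p-p\|_1\ge x)\le2^Se^{-Nx^2/2}$ (Weissman et al., 2003). Combine this with Hoeffding's inequality and a union bound over pairs and sample sizes. With probability at least $1-3\delta/5$, in every episode, $r\le\tilde r\le r+2\sqrt{\iota/N}$ and $p$ lies in its confidence set.

We work on this event. Then $\widetilde L\ge L$, so Lem. 1 and 2 give

$$\gamma_t\ge g_{c_t}.\tag{5}$$

The doubling rule gives $m=O(SA\iota)$ episodes and $\sum_tN(s_t,a_t)^{-1/2}\le3\sqrt{SAT}$ on every trajectory (Jaksch et al., 2010). Since $\eta\le1/4$ implies $A\le T$, we have $m=O(B_0)$. Azuma's inequality is used twice below, each time with failure probability at most $\delta/5$.

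### E.2 Bounding the reward

Let $\tilde r_t=\tilde r(s_t,a_t)$, and let $\tilde p_t$ be the optimistic distribution at step $t$. By Lem. 2,

$$\gamma_t-\tilde r_t\le\beta\,\tilde p_t^\top h_t-h_t(s_t)\le c_t .\tag{6}$$

Since $\gamma_t\ge0$, this gives $-c_t\le y_t\le1$. Hence $w_t\le T$ and $c_t\le\max\{1,w_t\}\le T$. Lem. 2 now gives $\gamma_t\le2$, so $|y_t|\le2$ and $\eta|y_t|\le1/2$.

We also have $c_t\le e^{w_t}$. Whenever $y_t<0$, therefore,

$$e^{-w_{t+1}}\le e^{-w_t}(1+2\eta|y_t|)\le e^{-w_t}+2\eta .$$

It follows that

$$-\ln(1+T)\le w_t\le T\qquad\text{for all }t\le T+1 .\tag{7}$$

In particular, $\sum_ty_t=w_{T+1}/\eta\ge-O(B_0)$. By E.1 and Azuma's inequality, $R\ge\sum_t\tilde r_t-O(\sqrt{SAT\iota})$. This proves the first inequality of (4).

### E.3 The weighted balance

Put $Y=\sum_ty_t/c_t$ and $Z=\sum_t|y_t|/c_t$. Since $y_t/c_t\ge-1$, we have $Z\le Y+2T$.

Within one episode, regard $z$, $h$ and $c$ as functions of $w=z+\ln c$. Both $z$ and $\ln c$ are nondecreasing in $w$, so each is $1$-Lipschitz. By Lem. 2, $h$ is $1$-Lipschitz too.

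Define $\Psi(w)=\int_0^wdu/c(u)$. For $u$ between $w_t$ and $w_{t+1}$ we have $|c_t/c(u)-1|\le2|u-w_t|$. Consequently,

$$\frac{\eta y_t}{c_t}\le\Psi(w_{t+1})-\Psi(w_t)+\frac{2\eta^2|y_t|}{c_t}.\tag{8}$$

The function $\Psi$ depends on the episode, but only mildly. Since $e^{-w}=e^{-z}/c$ and $c\ge z/S$,

$$0\le\frac1{c(w)}-e^{-w}=\frac{1-e^{-z}}c\le S\min\{1,1/z\}.$$

Moreover, $w\le2z$. Integrating shows that, in every episode, $\Psi(w)=1-e^{-w}+O(S\iota)$ on the range (7).

Now sum (8) over all steps. The terms $1-e^{-w}$ telescope across episodes, to a total of at most $1$. We obtain

$$Y\le O(mS\iota/\eta)+2\eta(Y+2T).$$

Since $2\eta\le1/2$ and $\eta=S\sqrt{A/T}$, it follows that

$$Y\le O(B_0),\qquad\eta Z\le O(B_0).\tag{9}$$

### E.4 Bounding the effect of resets

Let $v_t=h_t/c_t\in[-1,0]^S$ and $p_t=p(\cdot|s_t,a_t)$. Dividing (6) by $c_t$ gives

$$\frac{\gamma_t-\tilde r_t}{c_t}\le\frac1T+(\tilde p_t-p_t)^\top v_t+\big(p_t^\top v_t-v_t(x_{t+1})\big)+\big(v_t(x_{t+1})-v_t(s_t)\big).$$

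By E.1, the second term sums to $O(S\sqrt{AT\iota})$. By Azuma's inequality, the third sums to at most $O(\sqrt{T\iota})$. Since $s_{t+1}=x_{t+1}$ unless a reset occurs, the fourth sums to at most $K_T+\sum_{t<T}\|v_{t+1}-v_t\|_\infty$.

A change of episode adds at most $1$ to the last sum. Within an episode,

$$\|v_{t+1}-v_t\|_\infty\le\frac{\|h_{t+1}-h_t\|_\infty}{c_t}+\Big|\frac{c_{t+1}}{c_t}-1\Big|\le\frac{\eta|y_t|}{c_t}+4\eta .$$

By (9), the total is at most $m+\eta Z+4\eta T=O(B_0)$. Hence $\sum_t(\gamma_t-\tilde r_t)/c_t\le K_T+O(B_0)$. Since $\theta\gamma_t=(\gamma_t-\tilde r_t)+y_t$, adding the bound on $Y$ proves the second inequality of (4).

### E.5 Completing the bound

For every $c\ge0$ and every $t$, Lem. 1 and (5) give $g_c\le\gamma_t+c\,\gamma_t/c_t$. Sum over $t$ and apply both parts of (4). For $C_0$ large enough,

$$Tg_c\le\frac{R+B}{1-\theta}+\frac{c\,(K_T+B)}\theta .$$

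The event used has probability at least $1-\delta$ and does not depend on $c$. Rearranging proves the theorem. ∎
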